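# Variable Selection for Multi-Stage Treatment Decisions: Polynomial-Time Methods Need Exponentially Many Patients if Noisy Sparse Parities Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized A-learning selects the variables of an optimal treatment rule by convex optimization, with no model for the baseline mean. We study the cost of computational efficiency when there are $K$ successive decisions. The trials considered have two treatments per stage, bounded data, $s$-sparse linear contrasts in $p$ covariates, design eigenvalues at least $\nu$, and unrestricted baselines. For fixed $s$, $\nu$ and accuracy, a backward sequence of lasso fits needs at most $e^{O(K)}\log p$ patients, while an exhaustive search needs at most $\exp\{O(\sqrt{K\log K})\}\log p$. Our main result concerns this gap. Assume that learning a noisy parity of $r$ out of $N$ bits takes time $N^{\Omega(r)}$. Then for every $R$ there are constants $s,\nu,c>0$ such that no procedure running in time $O(p^Re^{cK})$ can decide, in the worst case, whether one given variable enters the first decision rule. This holds when the coefficient in question has a fixed size and all treatments may be assigned adaptively. Thus any method whose running time is polynomial, with a degree free of $s$, needs a sample size exponential in $K$. For statistical query methods we prove a corresponding bound without a complexity assumption.

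**Keywords:** A-learning; Dynamic treatment regime; Sparse parity; Statistical–computational gap; Variable selection

## 1 Introduction

A dynamic treatment regime chooses a treatment at each of $K$ visits from the patient's history. Usually only a few of the many recorded variables matter for these choices. For a single decision, Lu, Zhang and Zeng [1] showed that such variables can be found by penalized least squares. Their loss is a form of A-learning [2, 3], so only the treatment contrast has to be modelled correctly. The method is therefore both robust to the baseline mean and easy to compute. They proposed its extension to dynamic regimes as future work.

Penalized methods for several stages now exist [4, 5]. They proceed backward from the last decision, so each fit inherits the errors of the later ones. Error bounds for backward recursions typically grow exponentially with $K$; see [6] for Q-learning. Polynomial bounds are available if the transitions themselves follow a sparse linear model [7], but A-learning is meant to avoid such assumptions. It is natural to ask whether a better loss, or any other efficient method, could remove the exponential growth.

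Existing lower bounds do not answer this question. The exponential bound of [8] uses separately sampled transitions, and complete trajectories can be much more informative [9]. Indeed, Theorem 2 below shows that no exponential bound holds in our setting when computation is unrestricted. The planning bound of [10] and the computational bounds of [11, 12] concern linear value functions, but do not give the learner a well-conditioned randomized design. The parity-based bound of [13] concerns exploration. For a single sparse regression, the computational gap of [14] is caused by a vanishing restricted eigenvalue. In sparse principal component analysis the gap in sample size is polynomial [15].

In this article we show that, under a standard conjecture on noisy sparse parities, every polynomial-time method suffers exponential growth. Here polynomial time means that the degree of the polynomial does not depend on the sparsity. The resulting gap between efficient and unrestricted selection is larger than any polynomial. It occurs with known randomization probabilities and correctly specified contrasts, and with sparsity and eigenvalue bounds that stay fixed as $K$ and $p$ grow. To our knowledge, no such separation was known for this model.

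The proof uses three existing ideas. Values that shrink geometrically over successive rounds appear in [10, 11]. Approximation of a conjunction by a Chebyshev polynomial is due to [16]. Polynomials of about square-root degree are used in [17] to turn parity problems into linear ones. The new step is a recursion that leaves a parity in the unrestricted baseline and converts the approximation error *exactly* into the value of one further treatment decision.

Section 2 gives the model, two benchmark estimators and the main results. Section 3 constructs the hard trials, and Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 Method

### 2.1 Estimation Framework

At stage $k=1,\dots,K$ we observe measurements $O_k$, which include covariates $\mathbf X_k\in[-1,1]^p$, and assign a treatment $A_k\in\{0,1\}$. The history is $H_k=(O_1,A_1,\dots,O_k)$. The outcome $Y\in[0,1]$ is observed at the end, and larger values are better. A *population* specifies the law of each new observation given the past. In the *balanced trial*, the treatments are independent fair coins.

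Define

$$Q_K=E(Y\mid H_K,A_K),\qquad V_k=\max_aQ_k(H_k,a),\qquad Q_k=E(V_{k+1}\mid H_k,A_k).$$

Write $\tilde{\mathbf X}_k=(1,\mathbf X_k^T)^T$. Let $\mathcal M(K,p,s,\nu)$ be the class of populations satisfying the following conditions at every stage.

**(C1)** $Q_k(H_k,a)=h_k(H_k)+a\,\beta_k^T\tilde{\mathbf X}_k$, where $h_k$ is unrestricted and $\beta_k$ has at most $s$ nonzero entries.

**(C2)** In the balanced trial, the smallest eigenvalue of $E(\tilde{\mathbf X}_k\tilde{\mathbf X}_k^T)$ is at least $\nu$.

For $K=1$, (C1) is the model of [1]. The optimal rule at stage $k$ is $I(\beta_k^T\tilde{\mathbf X}_k>0)$. Because of the intercept, $\nu\le1$.

For candidate coefficients $b=(b_1,\dots,b_K)$, put

$$\mu_j(b_j)=(b_j^T\tilde{\mathbf X}_j)_+-A_jb_j^T\tilde{\mathbf X}_j,\qquad U_k(b)=Y+\sum_{j\ge k}\mu_j(b_j).$$

Since $\mu_j(\beta_j)=V_j-Q_j$, backward induction gives the regret identities of [2, 3]:

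$$E\{U_{k+1}(\beta)\mid H_k,A_k\}=Q_k,\qquad E\{U_k(\beta)\mid H_k\}=V_k. \tag{2.1}$$

They hold under every rule for assigning treatments from the observed history.

### 2.2 Two Benchmark Estimators

Consider $n$ independent patients from the balanced trial. We write $\mathbb P_n$ for the sample mean and $C$ for absolute constants. Let $0<\epsilon\le1$ be the target accuracy.

**Backward lasso.** This estimator applies the loss of [1] one stage at a time. Take any fixed working baselines $\varphi_k(H_k)\in[0,K]$, and let

$$\lambda_n=6K\big[\log\{40K(p+1)^2\}/n\big]^{1/2}.$$

For $k=K,\dots,1$, let $\hat\beta_k$ minimize, to within $\lambda_n^2$,

$$\mathbb P_n\Big[U_{k+1}(\hat\beta)-\varphi_k(H_k)-b_k^T\tilde{\mathbf X}_k\big(A_k-\tfrac12\big)\Big]^2+\lambda_n\|b_k\|_1. \tag{2.2}$$

These $K$ convex programs can be solved in polynomial time, with an absolute exponent.

**Theorem 1.** *Under (C1) and (C2), if $n\ge C^K(s/\nu)^2\epsilon^{-2}\log(2p)$, then the backward lasso satisfies $\max_k\|\hat\beta_k-\beta_k\|_1\le\epsilon$ with probability at least $0.9$.*

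**Window search.** Fix an integer $1\le L\le K$, and put

$$\Gamma=26Ls/\nu,\qquad \eta=\epsilon\,\Gamma^{-\lceil K/L\rceil}/L.$$

Let $\mathcal B$ contain the $s$-sparse vectors with entries in $(\eta/s)\mathbb Z$ and $\ell_1$ norm at most $\sqrt{s/\nu}$. The *window* at $k$ is $\{k,\dots,\min(k+L-1,K)\}$. Let $\Omega_k$ contain all weights

$$\omega=\prod_{j\in\text{window}}2I(A_j=\rho_j),$$

where each $\rho_j$ is a rule $I\{(b-b')^T\tilde{\mathbf X}_j>0\}$ with $b,b'\in\mathcal B$, or the complement of such a rule.

For $k=K,\dots,1$, hold $b_j=\hat\beta_j$ for $j\ge k+L$. Minimize

$$\max_{\omega\in\Omega_k}\big|\mathbb P_n(\omega-1)U_k(b)\big| \tag{2.3}$$

over the coefficients $b_j\in\mathcal B$ in the window, and retain the stage-$k$ vector as $\hat\beta_k$.

**Theorem 2.** *Under (C1) and (C2), if $n\ge C4^LK^4\Gamma^{2K/L+8}\epsilon^{-2}\log(2p/\epsilon)$, then the window search satisfies $\max_k\|\hat\beta_k-\beta_k\|_1\le\epsilon$ with probability at least $0.9$. Its running time is $(npK)^{CsL}$.*

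For fixed $s,\nu,\epsilon$, the choice $L=\lceil\sqrt{K\log K}\rceil$ gives

$$n=\exp\{O(\sqrt{K\log K})\}\log(2p).$$

Thresholding either estimator at $\epsilon$ selects exactly the right variables at every stage whose nonzero coefficients exceed $2\epsilon$ in absolute value.

These two theorems serve as benchmarks. The first adapts the usual lasso argument [18]. The second uses a tradeoff between block length and error propagation, which appears for deterministic systems in [12].

### 2.3 Limits of Computation

In the *noisy sparse parity problem*, an unknown set $S\subset\{1,\dots,N\}$ has size $r$. One may draw independent pairs $(\zeta,y)$, where $\zeta$ is uniform on $\{\pm1\}^N$, $y\in\{\pm1\}$, and

$$E(y\mid\zeta)=\tfrac12\prod_{i\in S}\zeta_i.$$

This is a central problem in learning theory [19]. Exhaustive search takes time about $N^r$, and Valiant's algorithm takes about $N^{0.8r}$ [20]. We use the conjecture that the exponent must be linear in $r$.

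**(H)** There are $\alpha>0$ and $r_0$ such that, for each fixed $r\ge r_0$, no randomized algorithm running in time $O(N^{\alpha r})$ recovers $S$ with probability at least $2/3$ for all $N$ and $S$.

Our lower bound concerns a very simple selection task. The population lies in $\mathcal M(K,p,s,\nu)$, the vector $\mathbf X_1$ is uniform on $\{\pm1\}^p$, and the first-stage contrast is known to be

$$\text{either}\quad \beta_1^T\tilde{\mathbf X}_1=-0.01\qquad\text{or}\qquad\beta_1^T\tilde{\mathbf X}_1=0.01X_{11}. \tag{2.4}$$

A procedure *solves* (2.4) if it identifies the true case with probability at least $2/3$ for every such population.

Any reliable method for selecting the first-stage variables solves (2.4). So does any method that gives a new patient the optimal first treatment with probability at least $0.9$, since it can be applied to a patient with $X_{11}=1$.

**Theorem 3.** *Assume (H). For every $R\ge2$ there are $s$, $\nu>0$ and $c\ge c_0/(R\log R)^2$ such that no randomized procedure with running time $O(p^Re^{cK})$ solves (2.4) for all $K$ and $p$. This holds even if the procedure chooses every treatment adaptively. Each such procedure fails for infinitely many $p$ along the sequence*

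$$K=\lceil(R/c)\log p\rceil. \tag{2.5}$$

*The constant $c_0>0$ depends only on $\alpha$ and $r_0$.*

**Corollary.** *Assume (H), fix $R\ge2$, and take $s,\nu,c$ from Theorem 3. Along (2.5):*

1. *the window search solves (2.4) with $\exp\{O(\sqrt{K\log K})\}$ patients;*
2. *the backward lasso solves it with $e^{O(K)}$ patients;*
3. *no procedure with running time $O\{(npK)^R\}$ solves it for all large $p$ with $n\le e^{cK/(2R)}$ patients, under any adaptive design.*

The first two statements follow from Theorems 1 and 2, because $\log p=O(K)$. The third follows because $(npK)^R=O(p^Re^{cK})$ for such $n$.

For one broad family of methods, (H) is unnecessary. A *statistical query procedure* [21] with tolerance $\tau$ adaptively chooses functions of one patient's record with values in $[-1,1]$. For each function it receives the mean in the balanced trial, with an arbitrary error of at most $\tau$. Sample averages over $n$ patients have errors of order $n^{-1/2}$.

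**Theorem 4.** *For every $R\ge2$ there are $s$, $\nu>0$ and $c\ge c_0/(R\log R)^2$, with $c_0>0$ absolute, such that the following holds along (2.5) for all large $p$. Every statistical query procedure that solves (2.4) with tolerance $e^{-cK}$ makes more than $p^R$ queries.*

**Remark.** The constants in the Corollary must depend on $R$. For fixed $s,\nu$ and any $c'>0$, Theorem 2 with a large constant $L$ needs only $O(e^{c'K}\log p)$ patients. The price is a running time of degree $CsL$.

## 3 The Hard Trials

We construct populations indexed by a hidden *key* $\kappa\in[q]^r$, where $[q]=\{1,\dots,q\}$. The key determines which covariates interact with treatment after the first stage. It affects the law of the outcome, but not that of any earlier observation.

The stages are grouped into rounds. A round starts with an amount $u$ of mean outcome at stake, which can be retained only by following recommendations specified by the key. At the end of the round, the retained amount is an average of parities plus a small error. The parities stay in the baseline, where they are hard to detect. The error becomes the amount at stake in the next round, on the scale $u/r$. After a number of rounds proportional to $K$, everything except the parities is exponentially small.

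### 3.1 Ingredients

Fix a large integer $r$, and put

$$\delta=\frac1{9r(r+1)(r^2+1)}.$$

Let $m$ be the smallest integer for which $\theta=1/(2^m-1)\le\delta$. Put $B=rm+1=O(r\log r)$.

**Lemma 1.** *There is a polynomial $F$ with rational coefficients and degree $O(\sqrt r\log r)$ that is nonincreasing on $[0,r]$ and satisfies $F(0)=1$ and $0\le F\le\delta$ on $[1,r]$.*

Set $t=\deg F+2$, which is at most $r$ for large $r$. Set

$$s=\binom rt,\qquad q=\lfloor(p/s)^{1/t}\rfloor.$$

An *expression* is a function of the key written as

$$\sum_h w_h\prod_{j=1}^r\phi_{h,j}(\kappa_j),\qquad w_h\ge0,\quad \phi_{h,j}:[q]\to[-1,1].$$

The numbers $w_h$ and the tables $\phi_{h,j}$ must be computable from the history without the key. The *weight* of the expression is $\sum_hw_h$. Its *order* is the largest number of nonconstant tables in any one term.

A *count* is an expression $Z=\sum_jI_j(\kappa_j)$ with $\{0,1\}$-valued tables. A *stake* is an expression $G$ of order at most 2 and weight at most 3 that lies in $[0,1]$ for every key. A *remainder term* has the form $Gf(Z)$, where $G$ is a stake, $Z$ is a count, and the function $f$ on $\{0,\dots,r\}$ does not depend on the key. Its *size* is $\max|f|$.

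The next lemma expresses remainder terms of any order as the value of a single decision whose contrast has order at most 2.

**Lemma 2.** *Let $\Sigma$ be a sum of remainder terms whose sizes total at most $\Theta$. There is a random expression $D$, whose law does not depend on the key, such that*

$$\Sigma+\Theta=3(r+1)\Theta\,E(D_+)\quad\text{for every key}.$$

*Each realization of $D$ has order at most 2, weight at most $r^2+4$, and values in $[-r^2,1]$.*

### 3.2 Construction

At stage 1 the covariates are independent signs. If $A_1=0$, the outcome is Bernoulli$(0.51)$. If $A_1=1$ and $X_{11}=-1$, it is Bernoulli$(0.5)$. The remaining patients, with $A_1=X_{11}=1$, are called *active*.

There follow $J=\lfloor(K-1)/(2B)\rfloor$ rounds of $2B$ stages. During these rounds, inactive patients have $\mathbf X_k=0$. Any stages left over have independent sign covariates and no treatment effects. All random draws described below are recorded in $O_k$ when they are made.

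Put $u_g=u_1r^{1-g}$, and define constants by

$$v_{J+1}=\tfrac12,\qquad v_g=v_{g+1}+3\delta u_g+\frac{r^2}{r^2+1}u_{g+1}.$$

Choose $u_1$ so that $v_1+u_1=0.52$. Then $0<u_1\le0.02$.

For an active patient we update a function $\Phi$ of the history and the key. In round $g$, before its reset step, this function has the form

$$\Phi=v_g+\sum_{g'<g}u_{g'}G_{g'}\Psi_{g'}+u_gG_gF(Z_g)+\text{pending remainder terms}. \tag{3.1}$$

Here $G_g$ is a stake, $G_1=1$, and the count $Z_g$ starts each round at zero. Initially there are no pending terms, so $\Phi=0.52$.

A round consists of $rm$ matching steps followed by one reset step. Each of these $B$ steps is paired with a filler step, and a fair coin determines the order within the pair. Every step occupies one stage.

**Matching step $(j,l)$, for $j\le r$ and $l\le m$.** Draw independent signs $\xi_{j,l}(x)$, $x\in[q]$. Observe the treatment $A$, and write $a_{j,l}=2A-1$. Let $I_j(x)$ indicate whether $a_{j,l'}\ne\xi_{j,l'}(x)$ at some step $(j,l')$ completed in this round. Update $Z_g=\sum_jI_j(\kappa_j)$ in (3.1).

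**Reset step.** With $Z_g$ at its final value, put $\Psi_g=(-\theta)^{Z_g}$ and write

$$u_gG_gF(Z_g)=u_gG_g\Psi_g+u_gG_g\{F(Z_g)-(-\theta)^{Z_g}\}.$$

The last term is a remainder term of size at most $2\delta u_g$. Let $\Sigma$ be its sum with all pending terms. We check below that the pending terms have total size at most $\delta u_g$.

Draw $D$ from Lemma 2 with $\Theta=3\delta u_g$, and observe the treatment $A$. In $\Phi$, replace $\Sigma$ by

$$-3\delta u_g+\frac{u_{g+1}}{r^2+1}AD.$$

This restores the form (3.1) for round $g+1$, with no pending terms and

$$G_{g+1}=\frac{AD+r^2}{r^2+1}.$$

This is again a stake, since it lies in $[0,1]$ and has weight at most $(2r^2+4)/(r^2+1)\le3$.

**Covariates at matching and reset steps.** The difference between the updated values of $\Phi$ under $A=1$ and $A=0$ is an expression of order at most $t$. Its weight is at most $Mu_g$, for an integer $M$ depending only on $r$.

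Assign each term to a set $T\subset[r]$ of size $t$ that contains the indices of its nonconstant tables. The difference then equals $\sum_TD_T(\kappa_T)$, where $|D_T|\le Mu_g$. Define $sq^t$ covariates by

$$X_{k,(T,x)}=\frac{D_T(x)}{Mu_g},\qquad |T|=t,\quad x\in[q]^T. \tag{3.2}$$

They can be computed without the key.

**Filler step.** Put $\gamma=\delta/\{2(B+1)sMr\}$. Draw independent signs $\sigma_j(x)$, $j\le r$, $x\in[q]$, and set

$$X_{k,(T,x)}=\gamma\prod_{j\in T}\sigma_j(x_j),\qquad D'=Mu_g\sum_TX_{k,(T,\kappa_T)}.$$

After observing $A$, add $AD'-E(D'_+)$ to $\Phi$ as a pending term.

The mean $E(D'_+)$ does not depend on the key. By symmetry, $D'$ is a function of the count $\sum_jI\{\sigma_j(\kappa_j)=-1\}$. The added term is therefore a remainder term, of size at most $2\gamma sMu_g$. At the reset in round $g$, at most $B+1$ such terms are pending, all from rounds $g-1$ and $g$. Their total size is at most $2(B+1)\gamma sMru_g=\delta u_g$, as required.

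At every step, the remaining $p-sq^t$ covariates are fresh independent signs.

**Outcome.** At the end, $Y$ is Bernoulli$(\Phi)$. At most one filler term remains, so

$$\Big|\Phi-\tfrac12-\sum_{g=1}^Ju_gG_g\Psi_g\Big|\le2u_{J+1}\le r^{-J}. \tag{3.3}$$

Since $\sum_gu_g\le0.04$, the first inequality also shows that $\Phi\in[0,1]$.

Call this population $P_\kappa$. Let $\bar P_\kappa$ be the same population with active outcome mean $\tfrac12+\sum_{g\le J}u_gG_g\Psi_g$. Let $P_0$ be the same population with active outcome mean $\tfrac12$.

### 3.3 Properties

**Proposition 1.** *The populations $P_0$ and $P_\kappa$ belong to $\mathcal M(K,p,s,\gamma^2/8)$. Their first-stage contrasts are $-0.01$ and $0.01X_{11}$, respectively.*

A *parity sample with key $\kappa$* consists of a uniform sign array $\{\zeta_j(x):j\le r,\ x\in[q]\}$ and a sign $y$ with

$$E(y\mid\zeta)=\tfrac12\prod_j\zeta_j(\kappa_j).$$

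In a *null sample*, $y$ is an independent fair sign.

**Proposition 2.** *There is a simulator that does not know the key and uses one sample $(\zeta,y)$ to generate one patient, stage by stage, under arbitrary adaptive treatment assignment. A parity sample with key $\kappa$ gives a patient from $\bar P_\kappa$. A null sample gives a patient from $P_0$. For fixed $r$, the simulator uses $pK^{O(1)}$ arithmetic operations and random draws, involving rational numbers of $K^{O(1)}$ bits.*

## 4 Discussion

With one decision, penalized A-learning combines a convex criterion, an unrestricted baseline and a sample size logarithmic in $p$. With many decisions, it incurs a factor exponential in $K$. The data do not require this factor. Under (H), however, neither a different loss nor an adaptive design can remove it while keeping the running time polynomial with a degree free of $s$.

The lower bounds are worst-case and asymptotic, and say little about trials with two or three stages. The construction uses sparsity $s=\exp\{O(R\log^3R)\}$, a small constant $\nu$, and later-stage coefficients that decrease geometrically. We have not determined the best exponential rate as a function of $R$. It would also be useful to find conditions on the baselines, weaker than a correct parametric model, that permit efficient selection over many stages.

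## Appendix

We repeatedly use

$$|\mu_j(b)-\mu_j(b')|\le|(b-b')^T\tilde{\mathbf X}_j|\le\|b-b'\|_1. \tag{A.1}$$

### Proof of Theorem 1

Put $W_k=A_k-\tfrac12$ and

$$\varepsilon_k=U_{k+1}(\beta)-\varphi_k-W_k\beta_k^T\tilde{\mathbf X}_k.$$

True contrasts lie in $[-1,1]$, so $|\varepsilon_k|\le2K$. By (2.1), $E(\varepsilon_kW_k\mid H_k)=0$. Hoeffding's inequality and a union bound show that, with probability at least $0.9$, for all $k$,

$$\|2\mathbb P_n\varepsilon_kW_k\tilde{\mathbf X}_k\|_\infty\le\frac{\lambda_n}2,\qquad \|(\mathbb P_n-E)\tilde{\mathbf X}_k\tilde{\mathbf X}_k^T\|_{\max}\le\frac{\nu}{128s}.$$

Work on this event. Let $\Delta_k=\hat\beta_k-\beta_k$, $d_k^2=\mathbb P_n(\Delta_k^T\tilde{\mathbf X}_k)^2$, and let $S$ be the support of $\beta_k$. By (A.1), the empirical $L_2$ norm of $U_{k+1}(\hat\beta)-U_{k+1}(\beta)$ is at most $\sum_{j>k}d_j$. Comparing (2.2) at $\hat\beta_k$ and $\beta_k$ gives

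$$\frac{d_k^2}4+\frac{\lambda_n}2\|\Delta_k\|_1\le d_k\sum_{j>k}d_j+2\lambda_n\|\Delta_{k,S}\|_1+\lambda_n^2.$$

If $\|\Delta_k\|_1\ge8\|\Delta_{k,S}\|_1$, the middle term on the right is at most $\lambda_n\|\Delta_k\|_1/4$. Otherwise $\|\Delta_k\|_1^2\le64s\|\Delta_k\|_2^2$. Then $d_k^2\ge\nu\|\Delta_k\|_2^2/2$, and that term is at most $3\lambda_n\sqrt{s/\nu}\,d_k$.

Set $x_k=3\lambda_n\sqrt{s/\nu}+\sum_{j>k}d_j$. In both cases,

$$\frac{d_k^2}4+\frac{\lambda_n}4\|\Delta_k\|_1\le x_kd_k+\lambda_n^2.$$

Since $x_k\ge3\lambda_n$, this implies $d_k\le5x_k$ and $\|\Delta_k\|_1\le8x_k^2/\lambda_n$. Hence $x_{k-1}\le6x_k$, and

$$\max_k\|\Delta_k\|_1\le2\cdot36^K\lambda_ns/\nu.$$

This is at most $\epsilon$ under the stated condition on $n$. ∎

### Proof of Theorem 2

By (C2), $\nu\|\beta_k\|_2^2\le1$, so $\|\beta_k\|_1\le\sqrt{s/\nu}$. Rounding toward zero gives $\beta_k^\circ\in\mathcal B$ with $\|\beta_k^\circ-\beta_k\|_1\le\eta$.

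We have $|\mathcal B|\le(p\Gamma^2/\eta)^s$. There are at most $K(2|\mathcal B|^2)^L|\mathcal B|^K$ functions $(\omega-1)U_k(b)$ with all $b_j\in\mathcal B$. The logarithm of this number is at most $CK^2\Gamma^2\log(2p/\epsilon)$, and each function is bounded by $2^LK\Gamma$. Also $\eta^{-2}\le\epsilon^{-2}\Gamma^{2K/L+4}$. Hoeffding's inequality therefore shows that, with probability at least $0.9$, all their sample means are within $\eta$ of their expectations. Work on this event.

Put

$$x_k=L\eta+\sum_{j\ge k}\|\hat\beta_j-\beta_j\|_1,$$

so that $x_k=L\eta$ for $k>K$. Fix $k$. Let $\hat b$ minimize (2.3), and let $b^\circ$ be the candidate that uses $\beta_j^\circ$ throughout the window.

Each $\omega$ is the likelihood ratio of the regime that follows its rules in the window and tosses fair coins elsewhere. Thus $E|\omega-1|\le2$, and (2.1) gives $E(\omega-1)U_k(\beta)=0$. By (A.1) and the definition of $\hat b$, every $\omega\in\Omega_k$ satisfies

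$$|E(\omega-1)U_k(b^\circ)|\le2x_{k+L},\qquad |E(\omega-1)U_k(\hat b)|\le2x_{k+L}+2\eta.$$

Let $\Lambda=U_k(\hat b)-U_k(b^\circ)$, a sum over the window of the terms $\mu_j(\hat b_j)-\mu_j(\beta_j^\circ)$. For all $\omega,\omega'\in\Omega_k$,

$$E(\omega-\omega')\Lambda\le12x_{k+L}. \tag{A.2}$$

Write $\Delta=\hat b_k-\beta_k^\circ$. Choose $\omega$ to treat at stage $k$ when $\Delta^T\tilde{\mathbf X}_k\le0$, and then to follow the rules given by $\beta_j^\circ$. Choose $\omega'$ to take the opposite action at stage $k$, and then to follow the rules given by $\hat b_j$.

The stage-$k$ term contributes exactly $E|\Delta^T\tilde{\mathbf X}_k|$ to the left side of (A.2). Every later term is nonnegative under $\omega$, because $\mu_j(\beta_j^\circ)=0$. It is nonpositive under $\omega'$, because $\mu_j(\hat b_j)=0$. Since $\Delta$ is $2s$-sparse, for $\Delta\ne0$ we obtain

$$12x_{k+L}\ge E|\Delta^T\tilde{\mathbf X}_k|\ge\frac{\nu\|\Delta\|_2^2}{\|\Delta\|_1}\ge\frac{\nu}{2s}\|\Delta\|_1.$$

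Hence $\|\hat\beta_k-\beta_k\|_1\le25(s/\nu)x_{k+L}$. The sequence $x_k$ is nonincreasing, so summing over $L$ consecutive stages gives $x_k\le\Gamma x_{k+L}$. Therefore $x_1\le\Gamma^{\lceil K/L\rceil}L\eta=\epsilon$.

Finally, each stage examines at most $2^L|\mathcal B|^{3L}$ pairs of candidates and weights, and $|\mathcal B|\le(np)^s$. This gives the running time. ∎

### Proof of Lemma 1

Let $T_d$ be the Chebyshev polynomial of degree $d$, and put

$$f(x)=T_d\Big(\frac{r+1-2x}{r-1}\Big)^2,\qquad F(x)=\frac{\int_x^rf}{\int_0^rf}.$$

On $[1,r]$ we have $f\le1$. On $[0,\tfrac12]$, the argument of $T_d$ is at least $1+1/r$, so $f\ge\tfrac14(1+\sqrt{2/r})^{2d}$.

Thus $F$ is nonincreasing, $F(0)=1$, $F(r)=0$, and

$$F(1)\le8r(1+\sqrt{2/r})^{-2d}.$$

This is at most $\delta$ for some $d=O(\sqrt r\log r)$. ∎

### Proof of Lemma 2

Write $\Sigma=\sum_hG_hf_h(Z_h)$, and choose $a_h\ge\max|f_h|$ with $\sum_ha_h=\Theta$. For $G\in[0,1]$ and integers $Z,i$,

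$$\{G-(Z-i)^2\}_+=G\,I(Z=i).$$

Consequently,

$$G_hf_h(Z_h)+a_h=\sum_{i=0}^r\Big[\{f_h(i)+a_h\}\{G_h-(Z_h-i)^2\}_++a_h\{1-G_h-(Z_h-i)^2\}_+\Big].$$

The coefficients are nonnegative and do not depend on the key. Their sum over $h$ and $i$ is at most $3(r+1)\Theta$. Let $D$ equal each expression inside a positive part with probability equal to its coefficient divided by $3(r+1)\Theta$. With the remaining probability, let $D=0$. This proves the identity and the range of $D$.

For the order and weight, write $Z_h-i=\sum_j\{I_j(\kappa_j)-i/r\}$. Its square has order at most 2 and weight $r^2$. Both $G_h$ and $1-G_h$ have order at most 2 and weight at most 4. ∎

### Proof of Proposition 1

Consider an active patient under $P_\kappa$. Let $\Phi$ be the value before a step, and $\Phi^{(a)}$ the value after treatment $a$. We claim that

$$E\max_a\Phi^{(a)}=\Phi, \tag{A.3}$$

where the expectation is over the fresh draws at that step.

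At a matching step, following the recommendation $\xi_{j,l}(\kappa_j)$ leaves $Z_g$ unchanged. The other treatment cannot decrease it. Since $G_g\ge0$ and $F$ is nonincreasing, (A.3) holds.

At a reset step, $3(r+1)\Theta=u_{g+1}/(r^2+1)$. By Lemma 2,

$$E\max_a\Big\{-\Theta+\frac{u_{g+1}}{r^2+1}aD\Big\}=\Sigma,$$

which gives (A.3). At a filler step, (A.3) follows from $E\max_a\{aD'-E(D'_+)\}=0$.

These calculations hold for either order within a pair. The final value of $\Phi$ is the conditional mean of $Y$. Backward induction now shows that $Q_k$ equals the value of $\Phi$ after stage $k$.

By (3.2) and the definition of the filler step, the contrast at every stage of round $g$ is

$$Mu_g\sum_TX_{k,(T,\kappa_T)}.$$

This formula also holds for inactive patients, for whom both the contrast and the covariates vanish. The coefficient vector is therefore fixed and $s$-sparse. The leftover stages have zero contrast.

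At stage 1, control has value $0.51$. Treatment has value $0.52$ if $X_{11}=1$, and $0.5$ otherwise. The contrast is $0.01X_{11}$. Under $P_0$, all later contrasts vanish and the first is $-0.01$. This proves (C1).

For (C2), consider a stage within a round of the balanced trial. With probability $1/8$, the patient is active and the step is a filler. Given this event, the constructed covariates are $\gamma$ times distinct nonconstant products of independent signs. Together with the intercept and the remaining covariates, they are orthogonal, with second moments at least $\gamma^2$. Hence $E(\tilde{\mathbf X}_k\tilde{\mathbf X}_k^T)\succeq(\gamma^2/8)I$. At all other stages this matrix is the identity. ∎

### Proof of Proposition 2

Inactive patients are generated directly, so consider an active patient. Let $S_j$ be a uniformly chosen nonempty subset of $[m]$. Expanding $\prod_l\{1+a_{j,l}\xi_{j,l}(x)\}$ shows that

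$$E_{S_j}\prod_{l\in S_j}a_{j,l}\xi_{j,l}(x)$$

equals 1 if all $m$ recommendations were followed, and $-\theta$ otherwise. For independent $S_1,\dots,S_r$, it follows that

$$\Psi_g=E_{S_1,\dots,S_r}\prod_j\prod_{l\in S_j}a_{j,l}\xi_{j,l}(\kappa_j). \tag{A.4}$$

The simulator privately draws $g\ge1$ with probability $2^{-g}$. If $g\le J$, it generates the history up to round $g$ in the ordinary way. At that point it has a representation

$$G_g=\sum_hw_h\prod_j\phi_{h,j}(\kappa_j).$$

It selects term $h$ with probability $2^{g+2}u_gw_h$. These probabilities total at most $24u_1<1$. If $g>J$ or no term is selected, it completes the history in the ordinary way and returns a fair coin as $Y$.

If term $h$ is selected, the simulator privately draws the sets $S_j$ and independent signs $\psi_j(x)$ with means $\phi_{h,j}(x)$. It draws the recommendations for round $g$ uniformly subject to

$$\prod_{l\in S_j}\xi_{j,l}(x)=\zeta_j(x)\psi_j(x)\quad\text{for all }j,x, \tag{A.5}$$

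and reveals them at their scheduled stages. It generates the rest of the history in the ordinary way. Using the treatments from round $g$, it returns the outcome defined by

$$2Y-1=y\prod_j\prod_{l\in S_j}a_{j,l}.$$

The array $\zeta$ is uniform. The recommendations are therefore independent fair signs, conditionally on the earlier history and the private choices $(g,h,S,\psi)$. Thus the observations have the correct law under any adaptive assignment. For the same reason, given the complete history, $g$ retains its original law, and $(h,S,\psi)$ has the conditional law specified above.

For a null sample, $Y$ is an independent fair coin, which gives $P_0$. For a parity sample, condition on the history and the private choices, with term $h$ selected. Equation (A.5) determines $\zeta$, so the conditional mean of $2Y-1$ is

$$\frac12\prod_j\Big\{\psi_j(\kappa_j)\prod_{l\in S_j}a_{j,l}\xi_{j,l}(\kappa_j)\Big\}.$$

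Averaging over the private choices and using (A.4),

$$E(2Y-1\mid H_K,A_K)=\sum_{g\le J}2^{-g}\,2^{g+2}u_g\cdot\tfrac12G_g\Psi_g=2\sum_{g\le J}u_gG_g\Psi_g.$$

This is the outcome law of $\bar P_\kappa$.

Each reset adds $O(r^2)$ terms to the representation of a stake. For fixed $r$, all expressions therefore have $O(K)$ terms, with rational entries of $K^{O(1)}$ bits. Evaluating $p$ covariates at $K$ stages gives the stated cost. ∎

### Proof of Theorem 3

Since $t=O(\sqrt r\log r)$, we can choose $r\ge r_0$ of order $(R\log R)^2$ such that $t\le r$ and $\alpha r\ge4Rt$. Take $s$ from Section 3, and put

$$\nu=\frac{\gamma^2}8,\qquad c=\frac{\log r}{6B}.$$

These constants do not depend on $K$ or $p$. Since $B=O(r\log r)$, we have $c\ge c_0/(R\log R)^2$. Since $J\ge K/(2B)-2$,

$$r^{-J}\le r^2e^{-3cK}. \tag{A.6}$$

Suppose a procedure with running time $O(p^Re^{cK})$ solves (2.4) for all large $p$ along (2.5). Its running time, and hence the number of patients it enrols, is $O(p^{2R})$. By Proposition 1, it distinguishes $P_0$ from every $P_\kappa$.

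By (3.3) and (A.6), the outcomes under $P_\kappa$ and $\bar P_\kappa$ can be coupled to differ with probability $O(p^{-3R})$ per patient, whatever treatments are assigned. The two complete adaptive experiments thus differ by $O(p^{-R})$ in total variation.

Run the procedure on patients generated by Proposition 2, using a fresh sample for each patient. The simulator's rational probabilities can be implemented with $K^{O(1)}$ random bits each, with total error $o(1)$. For large $p$, we obtain a test that distinguishes null samples from parity samples with any key, with success probability at least $0.6$. Taking $p=sq^t$, its running time is $q^{(2R+1)t}(\log q)^{O(1)}$. On any other input we stop it when this time has elapsed.

It remains to recover an arbitrary parity set $S\subset[N]$ of size $r$. Add fewer than $r$ independent coordinates so that $N=rq$, and randomly partition the coordinates into $r$ groups of size $q$. With probability

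$$q^r\Big/\binom{rq}r\ge r!/r^r,$$

each group contains exactly one element of $S$. The data are then parity samples with a key.

Reduce the error of the test by majority vote, repeat it over $O(\log N)$ independent partitions, and report a parity if any partition does so. For fixed $r$, this uses $O(\log^2N)$ runs and distinguishes a noisy $r$-parity from independent labels with error at most $1/(3N)$.

Finally, replace one coordinate by a fresh sign in every sample. If that coordinate lies in $S$, the labels become independent fair signs. Otherwise the law is unchanged. Testing each coordinate in this way recovers $S$ with probability at least $2/3$, in time

$$O\big(N^{(2R+1)t+2}\big)=O(N^{\alpha r}).$$

The finitely many small values of $N$ can be handled by exhaustive search. This contradicts (H). ∎

### Proof of Theorem 4

Choose $r$ of order $(R\log R)^2$ with $r\ge4Rt$, and define $s,\nu,c$ as in the preceding proof. Put $\tau=e^{-cK}$. We use the orthogonality argument of [22].

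For a query $f$, let $\bar f(\zeta,y)$ be its conditional mean for a patient simulated from $(\zeta,y)$ in the balanced trial. Then $|\bar f|\le1$. By Proposition 2,

$$E_{\bar P_\kappa}f-E_{P_0}f=\tfrac12E\Big\{\bar f(\zeta,y)\,y\prod_j\zeta_j(\kappa_j)\Big\},$$

where $(\zeta,y)$ is uniform on the right side. The functions $y\prod_j\zeta_j(\kappa_j)$ are orthonormal. By Bessel's inequality, this difference exceeds $\tau/2$ in absolute value for at most $\tau^{-2}$ keys.

For large $p$, (3.3) and (A.6) give $|E_{P_\kappa}f-E_{\bar P_\kappa}f|\le\tau/2$. Thus $E_{P_0}f$ is a valid answer under $P_\kappa$ for all but $\tau^{-2}$ keys.

Suppose a procedure makes at most $M_0$ queries, and answer each by $E_{P_0}f$ whenever this is valid. Under $P_0$, the procedure reports the first case of (2.4) with probability at least $2/3$. For a uniformly random key, its answers under $P_\kappa$ differ from those under $P_0$ with probability at most $M_0/(\tau^2q^r)$. Correctness under every $P_\kappa$ therefore requires

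$$M_0\ge\tau^2q^r/3.$$

Along (2.5), $\tau^2$ has order $p^{-2R}$, while $q^r$ has order $p^{r/t}\ge p^{4R}$. Hence $M_0>p^R$ for all large $p$. ∎
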